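\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\1}{\mathds{1}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\bar x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Root-$N$ Approximation of Nonconvex Chance-Constrained Programs under Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spherical radial decomposition approximates a probability function by sampling rays and integrating exactly along them. Under Gaussian mixture models, its convergence theory requires a constraint that is convex in the random vector and strictly satisfied at the mean of every component. Moreover, the variance of its gradient grows with the dimension. We remove these three restrictions by replacing rays with Gaussian images of the two-dimensional sphere. For nonconvex joint constraints, the resulting approximation is unbiased, its gradient has finite variance, and its optimal solutions satisfy a central limit theorem at rate $N^{-1/2}$. For broad classes of affine and polynomial constraints, the error bounds are independent of the dimension of the random vector. We also prove that curves do not suffice: no unbiased i.i.d. scheme that integrates along curves chosen independently of the constraint attains this rate uniformly, even for two linear inequalities. Random ellipses attain the rate $\sqrt{\log N/N}$, and we identify their limit law.

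\medskip
\noindent\textbf{Keywords:} chance-constrained optimization, probability functions, Gaussian mixture models, conditional Monte Carlo.

\noindent\textbf{Mathematics Subject Classification:} 90C15, 65C05, 60F05.
\end{abstract}

\section{Introduction}

We consider the chance-constrained program
\begin{equation}\label{CCO}
\min_{x\in X} f(x)\quad\text{s.t.}\quad \Phi(x):=\P(g(x,\xi)\le0)\ge p,
\end{equation}
where $X\subset\R^n$, $p\in(0,1)$, $\xi$ is a random vector in $\R^m$, and $g=\max_{j\le J}g_j$ describes a system of inequalities. In computations, $\Phi$ is replaced by an approximation $\Phi_N$ built from $N$ samples. The accuracy of the resulting solutions depends on the increments of $\Phi_N-\Phi$, and not only on its values. The empirical frequency, for instance, has an error of order $N^{-1/2}$. However, it is a step function, and its solutions can converge as slowly as $N^{-1/3}$ for two linear inequalities \cite{KP}.

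The \emph{spherical radial decomposition} smooths the approximation without introducing bias. It samples rays issuing from the mean of a Gaussian vector and integrates exactly along each ray \cite{RP,vAH}. Contador, P\'erez-Aros and Vilches \cite{CPV} extended this method to Gaussian mixture models. They proved a gradient formula, uniform convergence of the sampled values and gradients, and pointwise central limit theorems.

Their results require that $g$ be convex in $\xi$ and that the mean of almost every component be strictly feasible, with a uniform margin. For a single Gaussian, this \emph{Slater condition} is essentially automatic when $p>1/2$. For a mixture it is a real restriction, since an optimal decision may give up a component of small weight. Convexity excludes, for example, obstacle avoidance and most nonlinear transformations of Gaussian vectors. Dimension is a third difficulty. The variance reduction studied in \cite{HSW} fades as $m$ grows \cite{WS}, and the variance of the gradient is of order $\sqrt m$ even for a half-space (see Section~\ref{sec:example}).

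Several works address parts of this problem. Radial subgradient formulas exist for certain nonconvex structures \cite{vAP}. The hybrid method of \cite{WS} is unbiased in any dimension, but it concerns convex sets, and its rays may start at infeasible points. Integration along a line is known to create square-root singularities when the constraint is not monotone on that line \cite{GKS}. Kernel smoothing \cite{PLW} applies widely, at the price of a bias. Integration by parts and changes of variables \cite{Ury,PFHH,FL} give unbiased gradient estimators tailored to the constraint. To our knowledge, no unbiased approximation of $\Phi$ was known to yield root-$N$ solutions for general nonconvex systems.

We determine how much exact integration this requires. \emph{Two dimensions are enough.} Integrating over a Gaussian image of $\Sp^2$ gives root-$N$ solutions with a Gaussian limit, without convexity and without a condition on the location of the means (Theorem~\ref{thm:main}). The error bounds involve the constraint through a single constant, which is independent of $m$ for broad affine and polynomial classes. \emph{One dimension is not enough.} Every unbiased i.i.d. scheme based on curves, chosen independently of the constraint, fails to achieve this rate uniformly on a compact family of well-conditioned problems (Theorem~\ref{thm:lower}). For random ellipses the loss is exactly a factor $\sqrt{\log N}$.

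Some of the ingredients are classical. Gaussian ellipses underlie elliptical slice sampling \cite{MAM,GKH} and Kane's anti-concentration lemma \cite{Kane}. The integral that separates curves from surfaces is the energy integral of the theory of occupation densities and projections \cite{GH,Mat}. The passage from increments to solutions follows the pattern of \cite{KP} and \cite[Chapter~5]{SDR}.

Section~\ref{sec:prelim} introduces the decomposition and our assumptions. Section~\ref{sec:grad} contains the gradient formula, and Section~\ref{sec:approx} the convergence results. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:example} an explicit example. The longer proofs are collected in the appendix.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The closed centered ball of radius $R$ is $\B_R$, and $\sigma$ is the Hausdorff measure of codimension one. The constant $C$ may change from line to line. Outer probability is understood whenever measurability is in doubt. Throughout, $X$ is compact and convex with diameter $D$, the functions $f$ and $g_j$ are continuous, and
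\[
K(x):=\{z\in\R^m: g(x,z)\le0\}.
\]

\subsection{Gaussian Mixture Models}

Let $\bc$ be a random parameter with an arbitrary law $\m$, and let $\mu(c)\in\R^m$ and $L(c)\in\R^{m\times m}$ be measurable functions. Let $W,W'$ be standard Gaussian vectors in $\R^m$, with $\bc,W,W'$ independent. The mixture is $\xi=\mu(\bc)+L(\bc)W$. When $L(c)$ is invertible, $\phi_c$ denotes the density of $\xi$ given $\bc=c$. We also use the rotated copies
\[
\xi_\theta:=\mu(\bc)+L(\bc)(W\cos\theta+W'\sin\theta),\qquad 0\le\theta\le\pi .
\]
The pair $(\xi_0,\xi_\theta)$ is exchangeable.

\subsection{Decomposition into Random Ellipses and Spheres}

Fix $k\in\{1,2\}$. Let $\zeta_1$ be the uniform probability on a half of the unit circle, and $\zeta_2$ the uniform probability on $\Sp^2$. Let $G$ be an $m\times(k+1)$ matrix of independent standard Gaussian entries, independent of $\bc$. For each unit vector $\omega$, the point
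\[
\xi(\omega):=\mu(\bc)+L(\bc)G\omega
\]
has the law of $\xi$. For a bounded Borel function $u$ on $\R^m$, define the random variables
\[
Tu:=\int u(\xi(\omega))\,d\zeta_k(\omega),\qquad e(x):=T\1_{K(x)} .
\]
Then $\E e(x)=\Phi(x)$. Since $0\le e\le1$, the variance of $e(x)$ never exceeds that of the indicator of $\xi\in K(x)$. Given independent copies $e_1,\dots,e_N$ of $e$, with $N\ge2$, we set
\begin{equation}\label{PhiN}
\Phi_N:=\frac1N\sum_{i=1}^Ne_i,\qquad \Delta_N:=\Phi_N-\Phi,\qquad
r_N:=\begin{cases}\sqrt{\log N/N},&k=1,\\ 1/\sqrt N,&k=2.\end{cases}
\end{equation}

If the $g_j$ are affine in $z$, then $e(x)$ is the normalized length of an intersection of arcs, or the normalized area of an intersection of spherical caps. The Gauss--Bonnet formula gives this area in closed form. In general, $e(x)$ is a $k$-dimensional integral, whatever the value of $m$, and $N$ counts these integrals.

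Two independent points with law $\zeta_k$ form an angle with density $p_1(\theta)=2(\pi-\theta)/\pi^2$ or $p_2(\theta)=\frac12\sin\theta$ on $(0,\pi)$. Hence
\begin{equation}\label{twopoint}
\E[Tu\,Tv]=\int_0^\pi\E[u(\xi_0)v(\xi_\theta)]\,p_k(\theta)\,d\theta .
\end{equation}

\subsection{Assumptions on the Constraints}

Our quantitative results rest on one inequality.

\begin{definition}[Two-point condition]
The two-point condition holds with constant $\kappa>0$ if, for all $x\in X$ and $\delta>0$, there is a Borel set $S=S(x,\delta)$ that contains $K(y)\triangle K(x)$ for every $y\in X$ with $\|y-x\|\le\delta$, and satisfies
\[
\P(\xi_0\in S,\ \xi_\theta\in S)\le\frac{\kappa^2\delta^2}{\sin\theta}\qquad\text{for all }\theta\in(0,\pi).
\]
\end{definition}

\begin{lemma}\label{lem:basic}
Under the two-point condition, $\P(\xi\in S(x,\delta))\le\kappa\delta$, so $\Phi$ is $\kappa$-Lipschitz. Moreover,
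\[
\|T\1_{S(x,\delta)}\|_2\le\varpi(\delta):=\kappa\delta\sqrt{2+(2-k)\log_+\tfrac1{\kappa\delta}} .
\]
\end{lemma}

\begin{proof}
The vectors $\xi_0$ and $\xi_{\pi/2}$ are independent given $\bc$, so Jensen's inequality yields the first claim. Put $\varepsilon=\kappa\delta$. For $k=2$, \eqref{twopoint} gives $\|T\1_S\|_2^2\le\pi\varepsilon^2/2$. For $k=1$ we may assume $\varepsilon<1$. Since $\sin\theta\ge\theta(\pi-\theta)/\pi$, we have $p_1(\theta)/\sin\theta\le2/(\pi\theta)$. Using the first claim for $\theta<\varepsilon$, we obtain $\|T\1_S\|_2^2\le\frac2\pi\varepsilon^2(1+\log(\pi/\varepsilon))\le\varpi(\delta)^2$.
\end{proof}

For gradients and limit laws, we use a smoothness assumption in the spirit of the exponential growth condition of \cite{vAH,CPV}.

\begin{definition}[Regular system]
The system is \emph{regular} if each $g_j$ is $C^2$ near $X\times\R^m$ and there are $a,b>0$ such that, for all $x\in X$ and all $z$, $j$ and $c$,
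\begin{gather*}
\|\nabla g_j(x,z)\|+\|\nabla^2g_j(x,z)\|\le ae^{b\|z\|},\qquad
|g_j(x,z)|+\|\nabla_zg_j(x,z)\|\ge a^{-1}e^{-b\|z\|},\\
\|\mu(c)\|+\|L(c)\|+\|L(c)^{-1}\|\le a .
\end{gather*}
A point $\bx\in\operatorname{int}X$ is \emph{qualified} if the set $\mathcal E:=\bigcup_{i\ne j}\{z:g_i(\bx,z)=g_j(\bx,z)=0\}$ is $\sigma$-null. In that case we write
\[
F_j:=\{z: g_j(\bx,z)=0,\ g_i(\bx,z)<0\text{ for }i\ne j\}.
\]
\end{definition}

An interior point is qualified, for instance, if $J=1$ or if the $z$-gradients of any two constraints are linearly independent at their common zeros.

\begin{proposition}\label{prop:suff}
The two-point condition holds in each of the following cases.
\begin{enumerate}[label=\alph*)]
\item The system is regular.
\item $g_j(x,z)=\ip{v_j}{z}-t_j(x)$, where $t_j$ is $\ell$-Lipschitz and $\|L(c)^\top v_j\|\ge\sigma_0>0$ for all $j,c$. One can take
\[
\kappa=\frac{2\ell w}{\sigma_0},\qquad w:=\sup_c\,\E\max_j\frac{|\ip{L(c)^\top v_j}{W}|}{\|L(c)^\top v_j\|}\le\sqrt{2\log(2J)} .
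\]
\item Each $g_j(x,\cdot)$ is a nonzero polynomial of degree at most $d$, its zero set satisfies $Z_j(y)\subset Z_j(x)+\B_{\ell\|x-y\|}$ for all $x,y\in X$, and $\|L(c)^{-1}\|\le1/\sigma_0$ for all $c$. One can take $\kappa=CJd^3\ell/\sigma_0$, with $C$ universal.
\end{enumerate}
\end{proposition}

In b) and c), the constant does not depend on $m$, and the means and covariances need not be bounded above. In b), it is also bounded independently of $J$ when the normalized constraints are point evaluations of a bounded Gaussian field. Case c) includes $g_j(x,z)=q_j(z-M_jx)$ for arbitrary nonzero polynomials $q_j$ and matrices $M_j$.

\section{Gradient of Probability Functions without Convexity}\label{sec:grad}

The following result is the counterpart of the gradient formula of \cite{CPV}.

\begin{theorem}\label{thm:grad}
Let $k=2$, let the system be regular, and let $\bx$ be qualified. Almost surely, $e$ is differentiable at $\bx$, with
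\[
\nabla e(\bx)=-\frac1{4\pi}\sum_{j=1}^J\int_{\{\omega\in\Sp^2:\ \xi(\omega)\in F_j\}}
\frac{\nabla_xg_j(\bx,\xi(\omega))}{\|(I-\omega\omega^\top)G^\top L(\bc)^\top\nabla_zg_j(\bx,\xi(\omega))\|}\,d\sigma(\omega).
\]
For each $u$, the quotients $(e(\bx+hu)-e(\bx))/h$ converge to $\ip{\nabla e(\bx)}{u}$ in $L^2$ as $h\downarrow0$. The function $\Phi$ is differentiable at $\bx$, and
\[
\nabla\Phi(\bx)=\E\nabla e(\bx),\qquad \E\|\nabla e(\bx)\|^2\le2\kappa^2
\]
for every $\kappa$ with which the two-point condition holds.
\end{theorem}

In particular, $\E\|\nabla\Phi_N(\bx)-\nabla\Phi(\bx)\|^2\le2\kappa^2/N$.

\section{Approximation of Probability Functions and Optimal Solutions}\label{sec:approx}

The function $\Phi_N$ need not be differentiable at all points simultaneously. We therefore state uniform convergence in terms of increments.

\begin{theorem}\label{thm:unif}
Assume the two-point condition. Let $\beta\in(0,1)$ and $\Lambda:=n\log(3+2\kappa DN)+\log(1/\beta)$. With probability at least $1-\beta$, for all $x,y\in X$,
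\[
|\Delta_N(x)|\le C\sqrt{\Lambda/N},\qquad
|\Delta_N(x)-\Delta_N(y)|\le C\Big(\kappa\|x-y\|\,r_N\sqrt\Lambda+\frac\Lambda N\Big),
\]
where $C$ is universal.
\end{theorem}

Suppose that $\nabla\Phi$ is $M$-Lipschitz on $X$. Then the difference quotients of $\Phi_N$ with step $\sqrt{\Lambda/N}$ approximate the directional derivatives of $\Phi$, uniformly over all such steps inside $X$, with error at most $C(1+\kappa+M)r_N\sqrt\Lambda$.

We turn to the sample problem
\begin{equation}\label{SAA}
\min_{x\in X}f(x)\quad\text{s.t.}\quad\Phi_N(x)\ge p .
\end{equation}
We call $\bx\in\operatorname{int}X$ a \emph{nondegenerate solution} if it is the unique solution of \eqref{CCO} and satisfies the usual second-order conditions. Namely, $f$ and $\Phi$ are twice differentiable at $\bx$,
\[
\Phi(\bx)=p,\qquad q:=\nabla\Phi(\bx)\ne0,\qquad\nabla f(\bx)=\lambda q\ \text{ with }\lambda>0,
\]
and $H:=\nabla^2f(\bx)-\lambda\nabla^2\Phi(\bx)$ is positive definite on $q^\perp$. The following is our main result.

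\begin{theorem}\label{thm:main}
Let $\bx$ be a nondegenerate solution of \eqref{CCO}.
\begin{enumerate}[label=\alph*)]
\item Assume the two-point condition, and let $\beta\in(0,1)$. There are $M$ and $N_0$ such that, for $N\ge N_0$, with probability at least $1-\beta$, problem \eqref{SAA} has a solution and all its solutions $x_N$ satisfy
\[
\|x_N-\bx\|\le Mr_N .
\]
The numbers $M$ and $N_0$ depend only on $\beta$, $\kappa$, $X$, $p$ and the functions $f$ and $\Phi$. They do not otherwise depend on $m$, $g$ or the mixture.
\item Assume that the system is regular and that $\bx$ is qualified. Then, for any choice of solutions,
\[
\frac{x_N-\bx}{r_N}\to_d\operatorname*{argmin}\Big\{\tfrac12u^\top Hu-\lambda\ip Bu:\ \ip qu=-A\Big\},
\]
where $(A,B)\in\R\times\R^n$ is a centered Gaussian vector. For $k=2$, it has the covariance of $(e(\bx),\nabla e(\bx))$. For $k=1$, $A=0$ and $B$ has covariance
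\begin{equation}\label{Gamma}
\Gamma:=\frac1{\pi\sqrt{2\pi}}\sum_{j=1}^J\int\!\!\int_{F_j}
\frac{\nabla_xg_j\,\nabla_xg_j^\top}{\|\nabla_zg_j\|\,\|L(c)^\top\nabla_zg_j\|}(\bx,z)\,\phi_c(z)\,d\sigma(z)\,d\m(c).
\end{equation}
\end{enumerate}
\end{theorem}

The limit in b) is a linear function of $(A,B)$, and is therefore Gaussian.

\section{Limits of One-Dimensional Integration}\label{sec:lower}

An \emph{unbiased scheme} is a random probability measure $\nu$ on $\R^m$ whose mean is the law of $\xi$. It defines $e(x)=\nu(K(x))$, and hence $\Phi_N$ as in \eqref{PhiN}. We call it a \emph{curve scheme} if, with positive probability, $\nu$ gives positive mass to some arc of finite length, possibly a point. Plain Monte Carlo, integration along lines, the methods of \cite{CPV,WS}, and our construction with $k=1$ are curve schemes.

Let $\xi\sim\mathcal N(0,I_m)$, and let $\mathsf F$ be the standard normal distribution function. For $0<a<1/10$, let $\mathcal P_a$ be the family of problems
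\[
\min_{x\in[a/2,\,1-a/2]^2}\ x_2-x_1+\|x-\bx\|^2\quad\text{s.t.}\quad
\P\big(\mathsf F^{-1}(x_1)\le\ip v\xi\le\mathsf F^{-1}(x_2)\big)\ge\bx_2-\bx_1,
\]
indexed by $v\in\Sp^{m-1}$ and by $\bx\in[a,1-a]^2$ with $\bx_2-\bx_1\ge a$. Here $\Phi(x)=(x_2-x_1)_+$, so each member is a strongly convex quadratic program with solution $\bx$. All members share the same $\kappa$, by Proposition~\ref{prop:suff}~b). They also share $q=(-1,1)$, $\lambda=1$ and $H=2I$, and their Taylor expansions are exact within distance $a/2$ of $\bx$. The proof of Theorem~\ref{thm:main}~a) thus gives the same $M$ and $N_0$ for all of them. In particular, the scheme with $k=2$ attains the rate $N^{-1/2}$ uniformly on $\mathcal P_a$.

\begin{theorem}\label{thm:lower}
Let $m\ge2$. For every unbiased curve scheme there is $a\in(0,1/10)$ with the following property. For all $M$ and $N_0$, there are $N\ge N_0$ and a problem in $\mathcal P_a$ for which, with probability at least $1/3$, the sample problem is feasible and all its solutions satisfy $\|x_N-\bx\|>MN^{-1/2}$.
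\end{theorem}

At the level of increments, the obstruction extends to every arrangement of the curves, including quasi-Monte Carlo designs. Let $P$ be the law of $\xi$. For a probability measure $\nu$, we measure the error of its difference quotients over half-spaces by
\[
\operatorname{err}_h(\nu):=\frac1{h^2}\int_{\Sp^{m-1}}\int_\R\big((\nu-P)\{z:t<\ip vz\le t+h\}\big)^2\,dt\,dv,
\]
where $dv$ is the uniform probability.

\begin{proposition}\label{prop:det}
Let $m\ge2$ and let $P$ have a bounded density. Suppose that $\nu$ gives mass at least $1/2$ to a union of at most $N$ arcs of total length at most $\ell N$. Then, for all $h>0$,
\[
\operatorname{err}_h(\nu)\ge\frac{c_0}N\log\frac{c_0}{hN^{1/(m-1)}},
\]
where $c_0>0$ depends only on $m$, $\ell$ and the bound on the density.
\end{proposition}

For $m\ge4$ and $h=N^{-1/2}$, this lower bound is of order $\log N/N$. Hence no other choice of curves removes the logarithm that Lemma~\ref{lem:basic} gives for $k=1$. Both lower bounds concern measures chosen independently of the constraint. They do not apply to methods that adapt the integration to $g$.

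\section{Comparison of the Estimators: An Explicit Example}\label{sec:example}

Let $\xi\sim\mathcal N(0,I_m)$ with $m\ge2$, let $g(x,z)=z_1-x$, and write $\phi=\mathsf F'$. For $k=2$, the norm $R$ of the first row of $G$ follows a $\chi$-distribution with three degrees of freedom. By Archimedes' theorem, $e(x)$ equals $(1+x/R)/2$ truncated to $[0,1]$. Consequently,
\[
\E\,e'(x)^2=\tfrac12\P(W_1>|x|)\le\tfrac14\qquad\text{for all }x\text{ and }m .
\]
For $x>0$, the radial estimator has derivative $\chi_m(x/v_1)/v_1$ on $\{v_1>0\}$, and zero elsewhere. Here $\chi_m$ is the density of the $\chi$-distribution with $m$ degrees of freedom. Projecting radially onto the hyperplane $z_1=x$ shows that its second moment is
\[
\frac{\phi(x)}x\,\E[\rho\chi_m(\rho)],\qquad\rho^2=x^2+W_2^2+\dots+W_m^2 .
\]
This quantity blows up as $x\downarrow0$, where the Slater condition fails. As $m\to\infty$, it is asymptotic to $x^{-1}\phi(x)\sqrt{m/(2\pi)}$.

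Next, minimize $x_1+x_2$ subject to $\P(-x_2\le W_1\le x_1)\ge1/2$. The solution is $\bx=(t,t)$ with $t=\mathsf F^{-1}(3/4)$. Here $\lambda=1/\phi(t)$, $H=tI$ and $\Gamma=\phi(t)I/(\pi\sqrt{2\pi})$. Plain Monte Carlo returns the shortest interval containing half of the sample, whose midpoint converges at rate $N^{-1/3}$ \cite{KP}. For $k=1$, Theorem~\ref{thm:main} gives
\[
\sqrt{\frac N{\log N}}\;\frac{x_{N,1}-x_{N,2}}2\to_d\mathcal N\Big(0,\frac1{(2\pi)^{3/2}t^2\phi(t)}\Big),
\]
so the logarithm does occur. For $k=2$, the error is $O_\P(N^{-1/2})$.

\appendix

\section{Verification of the Two-Point Condition}

For a regular system and $x\in X$, put $\varrho(z):=a\exp(b\sqrt{1+\|z\|^2})$ and
\[
S_\delta:=\bigcup_j\{z:|g_j(x,z)|\le\delta\varrho(z)\}.
\]
By the mean value theorem, $S_\delta$ contains $K(y)\triangle K(x)$ whenever $y\in X$ and $\|y-x\|\le\delta$.

\begin{lemma}\label{lem:shell}
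For a regular system there are $C$ and a finite function $\epsilon$ on $[0,\infty)$, tending to zero at infinity, such that for all $x\in X$, $y\in\R^m$, $\delta,\delta',\tau>0$ and $\theta\in(0,\pi)$,
\begin{gather}
\int_{S_\delta\cap\B_R}\tau^{-m}e^{-\|z-y\|^2/\tau^2}dz\le Ce^{CR}\,\frac\delta\tau\qquad(R\ge1),\label{shell1}\\
\P\big(\xi_0\in S_\delta,\ \xi_\theta\in S_{\delta'},\ \max\{\|\xi_0\|,\|\xi_\theta\|\}\ge R\big)\le\epsilon(R)\frac{\delta\delta'}{\sin\theta}\qquad(R\ge0).\label{shell2}
\end{gather}
\end{lemma}

\begin{proof}
We cover $S_\delta\cap\B_R$ by sets $A_{ij}$, with $i\le m$ and $j\le J$, such that $A_{ij}$ meets each line parallel to the $i$th axis in length at most $Ce^{CR}\delta$. Then \eqref{shell1} follows from Fubini's theorem.

Let $\varrho_R=\max_{\B_R}\varrho$ and $\eta=a^{-1}e^{-bR}/(2\sqrt m)$. If $\delta\varrho_R>\eta$, then $2R\le Ce^{CR}\delta$, and we take $A_{ij}=\B_R$. Otherwise, regularity shows that the sets
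\[
A_{ij}=\{z\in\B_R:|g_j|\le\delta\varrho_R,\ |\partial_{z_i}g_j|\ge\eta\}
\]
form a cover. Divide a chord parallel to the $i$th axis into at most $1+4R\varrho_R/\eta$ intervals of length at most $\eta/(2\varrho_R)$. On any interval that meets $A_{ij}$, we have $|\partial_{z_i}g_j|\ge\eta/2$. So $A_{ij}$ occupies length at most $4\delta\varrho_R/\eta$ in that interval, and \eqref{shell1} follows.

Taking $\tau=R$ and $y=0$ shows that $S_\delta\cap\B_R$ has volume at most $Ce^{CR}\delta$. Hence, for integers $l\ge1$,
\[
\P(\xi_0\in S_\delta,\ l-1\le\|\xi_0\|<l)\le Ce^{Cl-l^2/C}\delta .
\]
Given $(\bc,\xi_0)$, the density of $\xi_\theta$ is at most $C\tau^{-m}e^{-\|z-y\|^2/\tau^2}$ for some $y$, with $\tau=\sqrt2\,a\sin\theta$. The conditional probability of $\xi_\theta\in S_{\delta'}\cap\B_l$ is therefore at most $Ce^{Cl}\delta'/\sin\theta$. Summing over $l>R$ handles the part of \eqref{shell2} where $\|\xi_\theta\|\le\|\xi_0\|$. Exchangeability handles the other part.
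\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Part a) is \eqref{shell2} with $R=0$. For b) and c), it suffices to find $S$ containing the symmetric differences and satisfying
\begin{equation}\label{anti}
\P(y+\tau L(c)W\in S)\le\kappa\delta/\tau\qquad\text{for all }c,\ y\in\R^m,\ \tau>0 .
\end{equation}
Indeed, one applies \eqref{anti} to $\xi_\theta$ given $(\bc,W)$, and then to $\xi_0$ given $\bc$.

b) Take $S=\{|g(x,\cdot)|\le\ell\delta\}$ and $n_j=L(c)^\top v_j/\|L(c)^\top v_j\|$. The event in \eqref{anti} implies $|Y|\le\ell\delta/(\tau\sigma_0)$, where $Y=\max_j(\ip{n_j}W-b_j)$ for some constants $b_j$. It remains to show that the density of $Y$ is at most $w$, which we do with Nazarov's prisms \cite{Naz}.

We may assume that the $n_j$ are distinct. Let $P_j$ be the set on which the $j$th term equals $s$ and the other terms are smaller. By the coarea formula, the density of $Y$ at $s$ is $\sum_j\int_{P_j}\phi_W\,d\sigma$, where $\phi_W$ is the density of $W$. The prisms $P_j+\R_+n_j$ are disjoint, because the $j$th term is the unique maximum on the $j$th prism. Integrating along $n_j$ gives
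\[
\int_{P_j}\phi_W\,d\sigma=\E\big[\ip{n_j}W\,\1_{P_j+\R_+n_j}(W)\big].
\]
The sum of these terms is at most $w$.

c) Take $S=\bigcup_j(Z_j(x)+\B_{\ell\delta})$. If $z\in K(y)\triangle K(x)$, then some $g_j(\cdot,z)$ vanishes on the segment $[x,y]$, so $z\in S$. After an affine change of variables, \eqref{anti} reduces to
\begin{equation}\label{tube}
\P(\operatorname{dist}(W,\{Q=0\})\le\eta)\le Cd^3\eta
\end{equation}
for nonzero polynomials $Q$ of degree at most $d$.

We first recall Kane's lemma \cite{Kane}, with its proof:
\begin{equation}\label{kane}
\P\big(|Q(W)|\le\varepsilon|\ip{\nabla Q(W)}{W'}|\big)\le Cd^2\varepsilon .
\end{equation}
We may assume $d\varepsilon\le1/2$. Put $t(\theta)=Q(W\cos\theta+W'\sin\theta)$. By rotation invariance, the probability in \eqref{kane} is the expected fraction of angles at which $|t|\le\varepsilon|t'|$. Factoring this trigonometric polynomial gives $|t'/t|\le d+\sum_l|e^{i\theta}-w_l|^{-1}$, with at most $2d$ roots $w_l$. So $|t|\le\varepsilon|t'|$ forces $|e^{i\theta}-w_l|\le4d\varepsilon$ for some $l$, which proves \eqref{kane}.

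Let $a_i$ be the Hilbert--Schmidt norm of $\nabla^iQ(W)$. On the event in \eqref{tube}, Taylor's formula gives $a_0\le\sum_{i\ge1}\eta^ia_i/i!$. Since $a_0>0$ almost surely and $\sqrt e-1<1$, we must have $a_i<2\eta a_{i+1}$ for some $i<d$.

Fix $i$, take an independent standard Gaussian tensor $U$, and put $Q_U=\ip U{\nabla^iQ}$. Given $W$, the variable $Q_U(W)$ has law $\mathcal N(0,a_i^2)$. The variable $\ip{\nabla Q_U(W)}{W'}$ has second moment $a_{i+1}^2$ and fourth moment at most $9a_{i+1}^4$. By the Paley--Zygmund inequality, both
\[
|Q_U(W)|\le3a_i\qquad\text{and}\qquad|\ip{\nabla Q_U(W)}{W'}|\ge a_{i+1}/2
\]
hold with conditional probability at least $1/16-0.003>1/17$. Applying \eqref{kane} to $Q_U$ with $\varepsilon=12\eta$ gives $\P(a_i<2\eta a_{i+1})\le Cd^2\eta$. (If $\nabla^iQ\equiv0$, this event is empty.) Summing over $i$ proves \eqref{tube}.
\end{proof}

\section{Differentiability and Asymptotic Covariances}

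In this appendix the system is regular, $\bx$ is qualified, and $S_\delta$ is taken at $\bx$. We write $I_h^u:=\1_{K(\bx+hu)}-\1_{K(\bx)}$, so that $TI_h^u=e(\bx+hu)-e(\bx)$. We begin with a local version of the classical surface formula (see \cite{Ury}).

\begin{lemma}\label{lem:surface}
Let $\mathcal M$ be $\R^m$ or $\Sp^2$, and let $\gamma_j(t,z)$, $j\le J$, be $C^1$ for $t$ near $0$ and $z\in\mathcal M$. Suppose that $\nabla_z\gamma_j(0,\cdot)\ne0$ on $Z_j:=\{\gamma_j(0,\cdot)=0\}$ and that $\sigma(Z_i\cap Z_j)=0$ for $i\ne j$. Then, for $\psi\in C_c(\mathcal M)$, the function $t\mapsto\int\psi\,\1\{\max_j\gamma_j(t,\cdot)\le0\}$ is differentiable at $0$, with gradient
\[
-\sum_j\int_{Z_j\cap\{\gamma_i(0,\cdot)<0,\ i\ne j\}}\psi\,\frac{\nabla_t\gamma_j}{\|\nabla_z\gamma_j\|}\,d\sigma .
\]
\end{lemma}

\begin{proof}
Suppose first that the support of $\psi$ avoids the closed set $Z:=\bigcup_{i\ne j}Z_i\cap Z_j$. By a partition of unity, we may assume that on this support either the indicator does not depend on small $t$, or a single $\gamma_j$ determines it. In the latter case, use $s=\gamma_j(0,\cdot)$ as a coordinate. The region of integration lies between the two sets $\{s\le-\ip{\nabla_t\gamma_j}t\pm o(\|t\|)\}$, where the gradient is evaluated at $t=0$, $s=0$. The formula follows.

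In general, take continuous functions $0\le\chi_l\uparrow\1_{\mathcal M\setminus Z}$ with compact supports that avoid $Z$. The contribution of $(1-\chi_l)\psi$ to the increment is at most
\[
\sum_j\int(1-\chi_l)|\psi|\,\1\{|\gamma_j(0,\cdot)|\le C\|t\|\}.
\]
By the case $J=1$, this is $(\varepsilon_l+o(1))\|t\|$, where $\varepsilon_l=2C\sum_j\int_{Z_j}(1-\chi_l)|\psi|\,\|\nabla_z\gamma_j\|^{-1}d\sigma$. Since $\varepsilon_l\to0$, the proof is complete.
\end{proof}

\begin{lemma}\label{lem:L2}
Let $k=2$ and $M>0$. Let $u_h$ be Borel functions with $|u_h|\le\1_{S_{Mh}}$, and suppose that $h^{-1}\int\psi u_h\,dz$ converges as $h\downarrow0$ for every $\psi\in C_c(\R^m)$. Then $h^{-1}Tu_h$ converges in $L^2$.
\end{lemma}

\begin{proof}
The measures $h^{-1}u_h\,dz$ converge vaguely, and their variation is locally bounded by \eqref{shell1}. Hence their products, for two parameters $h,h'\to0$, also converge vaguely. For fixed $\theta\in(0,\pi)$, the pair $(\xi_0,\xi_\theta)$ has a continuous density. Together with the tail bound \eqref{shell2}, this shows that $\E[u_h(\xi_0)u_{h'}(\xi_\theta)]/(hh')$ converges and is bounded by $C/\sin\theta$. By \eqref{twopoint} and dominated convergence, $\E[Tu_h\,Tu_{h'}]/(hh')$ has a finite limit as $h,h'\to0$. The family is therefore Cauchy in $L^2$.
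\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Fix $c$. The map $(G,\omega)\mapsto\mu(c)+L(c)G\omega$ is a submersion. The preimage of $\{g_j(\bx,\cdot)=0\}$ is thus a $C^2$ manifold of dimension $3m+1$, in which the preimage of $\mathcal E$ is null. Apply Sard's theorem and the coarea formula to the projection of this manifold onto $G\in\R^{3m}$. Here $C^2$ regularity suffices, because the dimension drops by one. For almost every $G$, the functions $g_j(\bx+t,\xi(\omega))$ then satisfy the hypotheses of Lemma~\ref{lem:surface} on $\Sp^2$. This gives the formula for $\nabla e(\bx)$. Convergence in $L^2$ follows from Lemmas~\ref{lem:surface} and~\ref{lem:L2} applied to $I_h^u$.

For $\|u\|\le\delta$ we have $|e(\bx+u)-e(\bx)|\le T\1_{S(\bx,\delta)}$. Lemma~\ref{lem:basic} and Fatou's lemma give $\E\|\nabla e(\bx)\|^2\le2\kappa^2$. Finally, $(e(\bx+u)-e(\bx)-\ip{\nabla e(\bx)}u)/\|u\|$ tends to zero almost surely as $u\to0$ and is bounded in $L^2$. Its mean therefore tends to zero, which proves the claim on $\Phi$.
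\end{proof}

\begin{lemma}\label{lem:log}
For $k=1$ and $u,v\in\R^n$,
\[
\lim_{h\downarrow0}\frac{\E[TI_h^u\,TI_h^v]}{h^2\log(1/h)}=2u^\top\Gamma v .
\]
\end{lemma}

\begin{proof}
The volume bound on $S_\delta\cap\B_R$ and Lemma~\ref{lem:surface} give $\sigma(F_j\cap\B_R)\le Ce^{CR}$, so $\Gamma$ is finite. Put $\Pi_h(\theta)=h^{-2}\E[I_h^u(\xi_0)I_h^v(\xi_\theta)]$. We claim that
\begin{equation}\label{regime}
\theta\,\Pi_h(\theta)\to\pi\,u^\top\Gamma v\qquad\text{as }\theta\to0\text{ and }h/\theta\to0 .
\end{equation}
As in Lemma~\ref{lem:basic}, $p_1(\theta)|\Pi_h(\theta)|\le C\min\{1/h,1/\theta\}$. For fixed $M$, the ranges $\theta<Mh$ and $\theta>1/M$ thus contribute $O(1)$ to $\int p_1\Pi_h\,d\theta$. Since $p_1(0)=2/\pi$, the lemma follows from \eqref{twopoint} and \eqref{regime} by letting $h\to0$ and then $M\to\infty$. We prove \eqref{regime} in three steps.

\smallskip\noindent\textbf{Step 1: Localization.}
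Fix $R\ge1$ and a continuous function $\chi$, with $0\le\chi\le1$ and compact support in $\B_{R+1}\setminus\mathcal E$. Define
\[
\psi_c(z):=\frac\theta h\,\E\big[(\1_{\B_{R+2}}I_h^v)(\xi_\theta)\mid\bc=c,\ \xi_0=z\big].
\]
By \eqref{shell1}, $|\psi_c|\le C_R$. By \eqref{shell1} and \eqref{shell2}, $\theta\,\Pi_h(\theta)$ differs from
\begin{equation}\label{local}
\int\frac1h\int\chi\,I_h^u\,\psi_c\,\phi_c\,dz\,d\m(c)
\end{equation}
by at most $C\epsilon(R)+C_Rh^{-1}\int_{S_{Ch}\cap\B_R}(1-\chi)\,dz$. As in the proof of Lemma~\ref{lem:surface}, the upper limit of this error can be made arbitrarily small by choosing first $R$ and then $\chi$.

It thus suffices to show that \eqref{local} tends to $\pi u^\top\Gamma v$ with $\chi$ inserted in \eqref{Gamma}. By a partition of unity, we may assume that near the support of $\chi$ we have $\nabla_zg_j(\bx,\cdot)\ne0$ for one index $j$, and $g_i(\bx,\cdot)<0$ for all $i\ne j$. On the remaining pieces, $I_h^u$ vanishes for small $h$.

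\smallskip\noindent\textbf{Step 2: The conditional limit.}
Fix $c$ and set
\[
\psi_c^*(z):=-\frac{\ip{\nabla_xg_j(\bx,z)}v}{\sqrt{2\pi}\,\|L(c)^\top\nabla_zg_j(\bx,z)\|}.
\]
Consider a sequence along which $\theta\to0$, $h/\theta\to0$ and $z\to z_0$, with $z\in\operatorname{supp}\chi$ and $I_h^u(z)\ne0$. We show that $\psi_c(z)\to\psi_c^*(z_0)$.

Put $n_0=\nabla_zg_j(\bx,z_0)$ and $\beta_0=\ip{\nabla_xg_j(\bx,z_0)}v$. Since $g_j(\bx,z)=O(h)=o(\theta)$, the functions $\gamma(y):=\theta^{-1}g_j(\bx,z+\theta y)$ converge to $\ip{n_0}y$ in $C^1_{\rm loc}$. Moreover, locally uniformly in $y$,
\[
\theta^{-1}g_j(\bx+hv,z+\theta y)=\gamma(y)+\frac h\theta(\beta_0+o(1)).
\]
Integrating first along lines parallel to $n_0$, we see that the measures $(\theta/h)I_h^v(z+\theta y)\,dy$ converge vaguely, with locally bounded variation, to $-\beta_0\|n_0\|^{-1}\sigma|_{n_0^\perp}$.

Conditionally, $\xi_\theta=z+\theta Y$, and the density of $Y$ converges locally uniformly to that of $L(c)W'$. The region $\|Y\|>\rho$ contributes at most $C_Re^{-\rho^2/C}$ to $\psi_c(z)$. To see this, split the Gaussian exponent into two halves and apply \eqref{shell1} to one of them. Hence $\psi_c(z)$ tends to $-\beta_0$ times the density of $\ip{n_0}{L(c)W'}$ at zero, which is $\psi_c^*(z_0)$.

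\smallskip\noindent\textbf{Step 3: Conclusion.}
By Step 2 and compactness, $\psi_c-\psi_c^*\to0$ uniformly on $\operatorname{supp}\chi\cap\{I_h^u\ne0\}$, a set of volume $O(h)$. We may therefore replace $\psi_c$ by $\psi_c^*$ in the inner integral of \eqref{local}. Lemma~\ref{lem:surface}, with test function $\chi\psi_c^*\phi_c$, and bounded convergence in $c$ give the required limit.
\end{proof}

\section{Convergence of the Approximations}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
Let $\delta=1/(\kappa N)$, and let $\{y_i\}$ be a maximal $\delta$-separated subset of $X$. It has at most $(1+2\kappa DN)^n$ points. By Bernstein's inequality and a union bound, with probability at least $1-\beta$, each of the variables
\[
Y=e(y_i),\qquad Y=e(y_i)-e(y_l),\qquad Y=T\1_{S(y_i,\delta)}
\]
has a sample mean within $C(\|Y\|_2\sqrt{\Lambda/N}+\Lambda/N)$ of its expectation.

For the second type, Lemma~\ref{lem:basic} gives $\|Y\|_2\le C\kappa\|y_i-y_l\|r_N\sqrt N$. For the third type, $\E Y^2\le\E Y\le1/N$, so the sample mean is at most $C\Lambda/N$. If $\|x-y_i\|\le\delta$, then $|e(x)-e(y_i)|\le T\1_{S(y_i,\delta)}$, and hence $|\Delta_N(x)-\Delta_N(y_i)|\le C\Lambda/N$. Both claims follow from the triangle inequality and $|\Delta_N|\le1$.
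\end{proof}

We use two results on empirical processes. For a class $\mathcal Y$ of random variables, let $N_{[\,]}(\varepsilon)$ be the least number of brackets $[\underline Y,\overline Y]$, with $\|\overline Y-\underline Y\|_2\le\varepsilon$, that cover it. Let $\mathbb G_NY$ denote $\sqrt N$ times the centered mean of $N$ independent copies of $Y$.

\begin{enumerate}[label=(E\arabic*)]
\item \cite[Theorem 2.14.2]{vdVW} If $|Y|\le Y^*$ for all $Y\in\mathcal Y$, then
\[
\E\sup_{Y\in\mathcal Y}|\mathbb G_NY|\le C\int_0^{\|Y^*\|_2}\sqrt{1+\log N_{[\,]}(\varepsilon)}\,d\varepsilon .
\]
\item \cite[Theorem 19.28]{vdV} Let the classes $\{Y_{N,u}:u\in\B_M\}$ have envelopes $Y_N^*$ that are bounded in $L^2$ and satisfy the Lindeberg condition $\E[(Y_N^*)^2\1\{Y_N^*>\varepsilon\sqrt N\}]\to0$ for all $\varepsilon>0$. Suppose that, whenever $\delta_N\downarrow0$,
\[
\sup_{\|u-v\|<\delta_N}\|Y_{N,u}-Y_{N,v}\|_2\to0,\qquad\int_0^{\delta_N}\sqrt{\log N_{[\,]}(\varepsilon)}\,d\varepsilon\to0 .
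\]
If the covariances converge, then $u\mapsto\mathbb G_NY_{N,u}$ converges in distribution, for the supremum norm, to a tight centered Gaussian process with the limiting covariance.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $r=r_N$ and
\[
A_N=\Delta_N(\bx)/r,\qquad R_N=\Delta_N-\Delta_N(\bx),\qquad s_N=\Phi_N-p,\qquad\mathcal L=f-\lambda\Phi .
\]
For every $x\in X$,
\begin{equation}\label{identity}
f(x)-f(\bx)+\lambda rA_N=\lambda s_N(x)+\mathcal L(x)-\mathcal L(\bx)-\lambda R_N(x).
\end{equation}
By nondegeneracy, there are $\alpha,C_0>0$ such that, for all small $u$,
\begin{equation}\label{growth}
\mathcal L(\bx+u)-\mathcal L(\bx)\ge\alpha\|u\|^2-C_0\ip qu^2 .
\end{equation}

\smallskip\noindent\textbf{Step 1: The remainder.}
For $t\le1$ we have $\varpi(t\delta)\le\sqrt t\,\varpi(\delta)$, because $t(1+\log(1/t))\le1$. For $t\ge1$ we have $\varpi(t\delta)\le t\varpi(\delta)$. Also $\varpi(r)\le C_\kappa\sqrt N r^2$.

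The class $\{e(x)-e(\bx):x\in X,\ \|x-\bx\|\le\delta\}$ has envelope $T\1_{S(\bx,\delta)}$. For $t\le1$, a $t\delta$-net $\{y_i\}$ with at most $(3/t)^n$ points gives the brackets
\begin{equation}\label{brackets}
e(y_i)-e(\bx)\pm T\1_{S(y_i,t\delta)},\qquad\text{of size at most }2\sqrt t\,\varpi(\delta).
\end{equation}
By (E1), $\E\sup_{\|x-\bx\|\le2^ir}|R_N(x)|\le C_\kappa\sqrt n\,2^ir^2$ for all integers $i\ge0$. Put $\varepsilon=\alpha/(2\lambda)$. By Markov's inequality on dyadic shells, the bound
\begin{equation}\label{peel}
|R_N(x)|\le\varepsilon\|x-\bx\|^2+M_1r^2\qquad\text{for all }x\in X
\end{equation}
fails with probability at most $C_\kappa\sqrt n\,\big(M_1^{-1}+\sum_{i\ge1}2^i/(M_1+\varepsilon4^{i-1})\big)$. This tends to zero as $M_1\to\infty$.

Using also Chebyshev's inequality and Theorem~\ref{thm:unif}, we find $M_1$ and a deterministic sequence $\eta_N\to0$ such that \eqref{peel}, $|A_N|\le M_1$ and $\sup_X|\Delta_N|\le\eta_N$ hold together with probability at least $1-\beta$. These quantities depend only on the data listed in a).

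\smallskip\noindent\textbf{Step 2: Proof of a).}
We work on this event, where all the following estimates are deterministic. Let
\[
x'=\bx+(M_2r^2-rA_N)\,q/\|q\|^2 .
\]
Once $M_2r\le1$ and $x'\in X$, Taylor's formula and \eqref{peel} give $s_N(x')=M_2r^2+O(r^2)$, with a constant independent of $M_2$. We fix $M_2$ so that $x'$ is feasible for large $N$. Since $\Phi_N$ is upper semicontinuous by Fatou's lemma, \eqref{SAA} has a solution.

Any solution satisfies $f(x_N)\le f(x')=f(\bx)+O(r)$ and $\Phi(x_N)\ge p-\eta_N$. By compactness and uniqueness of $\bx$, the difference $d_N:=x_N-\bx$ tends to zero, uniformly on the event. So does $s:=s_N(x_N)\ge0$.

The right side of \eqref{identity} is $O(r^2)$ at $x'$, and hence is at most $O(r^2)$ at $x_N$. Moreover, $\ip q{d_N}=s-rA_N-R_N(x_N)+O(\|d_N\|^2)$, so
\[
\ip q{d_N}^2\le o(1)(s+\|d_N\|^2)+O(r^2).
\]
Inserting \eqref{growth} and \eqref{peel} in \eqref{identity} yields
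\[
\lambda s+\tfrac\alpha2\|d_N\|^2\le o(1)(s+\|d_N\|^2)+O(r^2).
\]
Thus $\|d_N\|=O(r)$ and $s=O(r^2)$, which proves a).

\smallskip\noindent\textbf{Step 3: The local limit.}
Assume the hypotheses of b), and take $S(\bx,\delta)=S_\delta$. Let
\[
Z_N(u):=r^{-2}R_N(\bx+ru)=\mathbb G_NY_{N,u},\qquad Y_{N,u}:=\frac{TI_r^u}{\sqrt Nr^2}.
\]
We apply (E2) on $\B_M$, with $Y_N^*=T\1_{S_{Mr}}/(\sqrt Nr^2)$. The $L^2$ bound, the continuity condition and the entropy condition follow from Lemma~\ref{lem:basic} and \eqref{brackets}.

If $k=1$, then $Y_N^*\le\sqrt N/\log N$, so the Lindeberg condition holds. The means of $Y_{N,u}$ are $O(1/\sqrt{\log N})$. Since $\log(1/r)\sim\frac12\log N$, Lemma~\ref{lem:log} shows that the covariances tend to $u^\top\Gamma v$. In addition, $A_N\to0$ in probability.

If $k=2$, then $\sqrt Nr^2=r$, and $Y_{N,u}\to\ip{\nabla e(\bx)}u$ in $L^2$ by Theorem~\ref{thm:grad}. Apply Lemma~\ref{lem:surface} to the single function $g_j(\bx,z)+t\varrho(z)$, and then Lemma~\ref{lem:L2}. This shows that $r^{-1}T\1\{|g_j(\bx,\cdot)|\le Mr\varrho\}$ converges in $L^2$ for each $j$. Hence $(Y_N^*)^2$ is uniformly integrable, and the Lindeberg condition holds. Joint convergence with $A_N=\mathbb G_Ne(\bx)$ follows from the multivariate central limit theorem.

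In both cases, $(A_N,Z_N)\to_d(A,\ip B\cdot)$ on every ball. Let $B_N$ be the vector of values of $Z_N$ at the coordinate vectors. Then $(A_N,B_N)\to_d(A,B)$, and $Z_N(u)=\ip{B_N}u+o_\P(1)$ uniformly on bounded sets.

\smallskip\noindent\textbf{Step 4: Proof of b).}
Put $Q_N(u)=\frac12u^\top Hu-\lambda\ip{B_N}u$. Uniformly for bounded $u$,
\begin{align*}
s_N(\bx+ru)&=r(A_N+\ip qu)+r^2\big(\tfrac12u^\top\nabla^2\Phi(\bx)u+\ip{B_N}u+o_\P(1)\big),\\
f(\bx+ru)-f(\bx)+\lambda rA_N&=\lambda s_N(\bx+ru)+r^2\big(Q_N(u)+o_\P(1)\big).
\end{align*}
By Step 2, $u_N:=d_N/r$ is bounded in probability, and $\ip q{u_N}=-A_N+o_\P(1)$. Let $U_N$ minimize $Q_N$ on the hyperplane $\ip qu=-A_N$. It is a fixed linear function of $(A_N,B_N)$, so it converges in distribution to the stated limit.

Given $\eta>0$, set
\[
u'=U_N+r\big(\eta-\tfrac12U_N^\top\nabla^2\Phi(\bx)U_N-\ip{B_N}{U_N}\big)\,q/\|q\|^2 .
\]
Then $s_N(\bx+ru')=r^2(\eta+o_\P(1))$, so $\bx+ru'$ is feasible with probability tending to one. Optimality of $x_N$ and $s_N(x_N)\ge0$ give
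\[
Q_N(u_N)\le Q_N(U_N)+\lambda\eta+o_\P(1).
\]
The projection $\tilde u_N$ of $u_N$ onto the hyperplane satisfies $\tilde u_N-u_N=o_\P(1)$ and
\[
Q_N(\tilde u_N)-Q_N(U_N)=\tfrac12(\tilde u_N-U_N)^\top H(\tilde u_N-U_N).
\]
Since $\eta$ is arbitrary and $H$ is positive definite on $q^\perp$, we conclude that $u_N-U_N\to0$ in probability.
\end{proof}

\section{Proofs of the Lower Bounds}

We use the following observation twice. Suppose that a measure $\nu$ gives mass at least $\alpha$ to a union of $N$ arcs of total length at most $\ell N$. For $s\le1$, this union splits into at most $(1+\ell)N/s$ disjoint Borel pieces of diameter at most $s$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{pieces}
(\nu\otimes\nu)\{\|z-z'\|\le s\}\ge\frac{\alpha^2s}{(1+\ell)N}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: Slabs with large variance.}
Choose $R$ such that, with positive probability, the restriction $\nu'$ of $\nu$ to $\B_R$ charges an arc. On that event, \eqref{pieces} gives $\iint\|z-z'\|^{-1}d\nu'd\nu'=\infty$. Since $m\ge2$,
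\begin{align*}
\frac1{h^2}\iint\nu'\{t\le\ip vz\le t+h\}^2\,dt\,dv
&=\frac1{h^2}\iiint(h-|\ip v{z-z'}|)_+\,dv\,d\nu'\,d\nu'\\
&\ge c_m\iint\min\{h^{-1},\|z-z'\|^{-1}\}\,d\nu'\,d\nu'
\end{align*}
for some $c_m>0$. The expectation of this expression therefore tends to infinity as $h\to0$. For $h\le1$, only $t\in[-R-1,R]$ contributes.

Choose $a<1/10$ with $\mathsf F([-R-1,R+1])\subset I_0:=[a,1-a]$. For an interval $I\subset[0,1]$, let $\nu_v(I)=\nu\{z:\mathsf F(\ip vz)\in I\}$, so that $\E\nu_v(I)=|I|$. Define
\[
V(h):=\sup\{\E\nu_v(I)^2:\ v\in\Sp^{m-1},\ I\subset I_0\text{ an interval},\ |I|\le h\}.
\]
Then $V(h)\le h$. Since $\mathsf F$ is $1$-Lipschitz, we have shown that $V(h)/h^2\to\infty$.

\smallskip\noindent\textbf{Step 2: Choice of the problem.}
Maximize $V(\eta)/\sqrt\eta$, up to a factor $2$, over shrinking intervals $(0,h_0]$. This gives a sequence $h\to0$ along which
\begin{equation}\label{scales}
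V(\eta)\le2\sqrt{\eta/h}\;V(h)\qquad\text{for all }\eta\le h .
\end{equation}
All limits below are taken along this sequence, and we write $V=V(h)$.

Pick $v$ and an interval $I\subset I_0$ of length $h$ with $\|\nu_v(I)\|_2\ge\frac34\sqrt V$. Remove a piece of length $2^{-14}h$ from each end. By \eqref{scales}, the remaining interval $I_1$ satisfies $\|\nu_v(I_1)\|_2\ge\frac12\sqrt V$.

There are at least $1/(Ch)$ disjoint intervals of length $|I_1|$ in $I_0$ at distance at least $a$ from $I_1$ and from the endpoints of $I_0$. Their $\nu_v$-masses sum to at most one. So one of them, $I_2$, satisfies $\E[\nu_v(I_1)\nu_v(I_2)]\le Ch^2=o(V)$. The variable $\nu_v(I_2)-\nu_v(I_1)$ is therefore centered, and its variance is eventually at least $V/5$.

Let $\bx_1<\bx_2$ be the left endpoints of the two intervals. Together with $v$, they define a problem in $\mathcal P_a$. Put
\[
b=\sqrt V/h\to\infty,\qquad N=\lceil b/h^2\rceil,\qquad\tau=\sqrt{V/N}.
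\]
Then $N^{-1/2}=o(h)$, $h^2=o(\tau)$, $\tau\le N^{-1/2}$ and $NV\to\infty$.

\smallskip\noindent\textbf{Step 3: A better feasible point.}
Let $x^+=\bx+(|I_1|,|I_1|)$ and $R_N=\Delta_N-\Delta_N(\bx)$. Up to sign, $R_N(x^+)$ is almost surely the mean of $N$ independent copies of $\nu_v(I_2)-\nu_v(I_1)$. These copies are bounded by one, and $NV\to\infty$. Lindeberg's theorem gives a universal $c_1>0$ such that, eventually,
\[
\P(R_N(x^+)\ge2c_1\tau)\ge0.4 .
\]

Fix $M'$ and put $\eta=M'N^{-1/2}=o(h)$. The windows of radius $\eta$ around $\bx_1$, $\bx_2$ and $x_2^+$ eventually lie in $I_0$. In each window, consider the variables $\nu_v(I)$ for intervals $I$ with one endpoint at the center. By monotonicity and \eqref{scales}, for $t\le1$ this class is covered by $C/t$ brackets of size $C(t\eta/h)^{1/4}\sqrt V$. Its envelope has $L^2$ norm at most $C(\eta/h)^{1/4}\sqrt V$. Therefore (E1) gives
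\[
\sup_{\|x-\bx\|\le\eta}|R_N(x)|+\sup_{|t|\le\eta}|R_N(x^++(0,t))-R_N(x^+)|=o_\P(\tau).
\]

Since $\Delta_N(\bx)=O_\P(N^{-1/2})$ and $M'$ is arbitrary, this estimate applies to
\[
x'=x^+-(0,\ \Delta_N(\bx)+c_1\tau).
\]
We obtain
\[
\Phi_N(x')=p-c_1\tau+R_N(x^+)+o_\P(\tau),\qquad f(x')=p-\Delta_N(\bx)-c_1\tau+O_\P(h^2).
\]
Thus $x'$ is feasible with probability at least $0.4-o(1)$. On the other hand, every feasible $x$ with $\|x-\bx\|\le MN^{-1/2}$ satisfies
\[
f(x)\ge\Phi(x)\ge p-\Delta_N(\bx)-o_\P(\tau).
\]
This exceeds $f(x')$ with probability tending to one. Since $N\to\infty$ along the sequence, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
We use the Fourier method of discrepancy theory \cite{BC}. Let $\vartheta=\nu-P$. The Fourier transform of $t\mapsto\vartheta\{t<\ip vz\le t+h\}$ at frequency $\rho$ has modulus $|\hat\vartheta(\rho v)|\,|2\sin(h\rho/2)/\rho|$. Plancherel's identity and polar coordinates give
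\[
C\operatorname{err}_h(\nu)\ge\int_{\|y\|\le1/h}|\hat\vartheta(y)|^2\|y\|^{1-m}dy
\ge\int_h^\infty s^{m-2}\int_{\|y\|\le1/s}|\hat\vartheta(y)|^2\,dy\,ds .
\]
Take a Schwartz function $\psi\ge0$ with $\psi\ge1$ on $\B_1$ and with $\hat\psi$ supported in $\B_1$. A multiple of the squared Fourier transform of an even nonnegative bump supported in $\B_{1/2}$ will do. For $s\le1$,
\[
Cs^m\int_{\|y\|\le1/s}|\hat\vartheta|^2\,dy\ge\iint\psi\Big(\frac{z-z'}s\Big)\,d\vartheta\,d\vartheta\ge\frac s{4(1+\ell)N}-Cs^m .
\]
In the last step we applied \eqref{pieces} to the term $\nu\otimes\nu$, used the bounded density for the cross terms, and dropped the nonnegative term $P\otimes P$. For $s\le s_0:=c_1N^{-1/(m-1)}$, with $c_1$ small, the right side is at least $s/(8(1+\ell)N)$. Hence $C\operatorname{err}_h(\nu)\ge N^{-1}\log(s_0/h)$, as claimed.
\end{proof}

\end{document}
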